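\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rk}{\operatorname{rk}}
\allowdisplaybreaks

\begin{document}

\title{Universality of Linear Fountain Codes over $\Z_n$ under Maximum-Likelihood (ML) Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under maximum-likelihood (ML) decoding, good Raptor codes are observed to behave like dense random codes. This paper proves that such behavior is forced. Consider $k$ source symbols in $\Z_n$, with $n$ fixed and $k\to\infty$, and coding vectors drawn independently from an arbitrary distribution. We show that after $k+O(1)$ packets, with probability tending to one, either the decoder's list of candidates exceeds any given constant, or the next coding vector is almost uniform on a subgroup, modulo the vectors already received. No independence between the entries of a coding vector is assumed. Over a prime field, it follows that a bounded rank deficiency obeys the random-matrix law up to two random shifts. Over $\Z_n$, the best limiting success probability at overhead $\delta\ge0$ is $\prod_{p\mid n}\prod_{j>\delta}(1-p^{-j})$. As a consequence, the probability that $k$ independent and identically distributed vectors in $\Z^k$ have determinant $\pm1$ tends to zero, uniformly over all distributions.
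\end{abstract}

\section{Introduction}

A fountain code turns $k$ source symbols into an unlimited stream of independently generated packets. In LT codes \cite{Luby} and Raptor codes \cite{Shokrollahi}, each packet is a linear combination of the source symbols. \emph{Maximum-likelihood} (ML) decoding then succeeds exactly when the received coding vectors span the whole space. The usual benchmark is the dense code, whose coding vectors are uniform. Over a field with $p$ elements, its probability of success from $k+\delta$ packets tends to
\[
\Pi_p(\delta)=\prod_{j>\delta}(1-p^{-j}),\qquad \delta\ge0 .
\]

Much work has compared Raptor codes with this benchmark. Rahnavard \emph{et al.} \cite{Rahnavard} bounded their symbol error rate. Wang \emph{et al.} \cite{Wang} studied the rank of the product of an LT matrix and a random systematic pre-code, and found that the binomial degree distribution performed best among those they tried. L\'azaro \emph{et al.} \cite{Lazaro} gave bounds for any pre-code with known weight enumerators, and simulations \cite{Liva} show failure curves very close to the dense one. Recently Kova\v{c}evi\'c \cite{Kovacevic} proved that, over a finite field, uniform nonzero coding vectors maximize the probability of reaching any given rank; see also \cite{Gross} for the expected number of packets.

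These results leave two questions open. The first is which behavior is possible at all for an arbitrary pre-code and degree distribution. The universality theorems of Kahn and Koml\'os \cite{KK}, Wood \cite{Wood}, and Nguyen and Wood \cite{NW} assume independent entries, and the entries of a Raptor coding vector are dependent. The second concerns coefficients in $\Z_n$ or $\Z$, where decoding must succeed modulo several primes at once. Applying \cite{Kovacevic} to each prime gives the bound $\min_{p\mid n}\Pi_p(\delta)+o(1)$, while the dense code achieves only the product of these numbers. One could hope to beat the product by making the failures at different primes coincide, and for small $k$ this works.

This paper treats both questions for prime fields and, more generally, for the rings $\Z_n$. Throughout, $n$ and the overhead are fixed and $k\to\infty$. The contributions are as follows.
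\begin{itemize}
\item We prove an equidistribution theorem with no hypothesis on the code. Whenever the decoder's list is bounded, the next coding vector is, with high probability, almost uniform on a subgroup of the remaining quotient. Over a prime field, a bounded rank deficiency therefore evolves as for the dense code, up to two random shifts.
\item We show that no linear code beats $\prod_{p\mid n}\Pi_p(\delta)$ in the limit. Moreover, a code that is asymptotically optimal at zero overhead modulo each prime $p\mid n$ has the same limiting cokernel distribution over $\Z_n$ as the dense code.
\item Over $\Z$, the best limiting probability that $k+\delta$ independent and identically distributed (i.i.d.) vectors generate $\Z^k$ is $\prod_{j>\delta}\zeta(j)^{-1}$, which is $0$ for $\delta=0$. The constant obtained in \cite{NW} for independent entries is thus the optimum over all row distributions.
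\end{itemize}
The results also hold for long block codes whose symbols arrive in random order. They give no rate of convergence and do not cover extension fields.

The main tool is an entropy inequality, proved by playing many small orthogonal fluctuations against a bounded variance. This is in the spirit of the variance lower bounds of Newman and Piza \cite{NP}. The contraction of all but a few coordinates is used in a related extremal problem in \cite{ASZ}.

Section \ref{sec:model} describes the codes. Section \ref{sec:analysis} states and proves the results. Section \ref{sec:examples} gives numerical values and examples, and Section \ref{sec:conclusion} concludes.

\section{An Introduction to Linear Fountain Codes}\label{sec:model}

Fix an integer $n\ge2$. The source is a vector $x\in\Z_n^k$. A packet consists of a coding vector $g\in\Z_n^k$ and the symbol $g\cdot x$. We consider two ways of generating the received coding vectors $g_1,g_2,\ldots$

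In a \emph{linear fountain code} they are i.i.d.\ with an arbitrary distribution. A Raptor code is the case $g=\mathbf g^{\rm LT}\mathbf G^{\rm pre}$, and a random pre-code is handled by conditioning on it. In a \emph{linear block code} of length $\ell$, a fixed list of $\ell$ vectors arrives in uniformly random order.

The word \emph{code} refers to either model. Limits are taken as $k\to\infty$ and, for block codes, $\ell-k\to\infty$. Every $o(1)$ in a statement about all codes is uniform over codes.

After $m$ packets, the \emph{residual module}, or cokernel, is
\[
V_m=\Z_n^k/\langle g_1,\ldots,g_m\rangle .
\]
Let $\mu_m$ be the conditional law of the image of $g_{m+1}$ in $V_m$, given $g_1,\ldots,g_m$. As in \cite{Wang}, $A_m^k$ is the event that the first $m$ packets determine the source.

For a finite $\Z_n$-module $V$, let $V^*=\operatorname{Hom}(V,\Z_n)$, so that $|V^*|=|V|$. We write $g\cdot w$ for the value of $w\in V^*$ at $g\in V$, and identify $(V/\langle g\rangle)^*$ with $\{w\in V^*:g\cdot w=0\}$. Let $\rk V$ be the largest $r$ such that $V$ maps onto $\Z_n^r$.

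\begin{lem}\label{lem:basic}
(a) Exactly $|V_m|$ source vectors are consistent with the first $m$ packets. Hence $A_m^k=\{V_m=0\}$.

(b) We have $\rk(V/\langle g\rangle)\ge\rk V-1$, and so $\rk V_m\ge k-m$. A subgroup $U\le V$ of index $I$ has $\rk U\ge\rk V-\log_2I$.

(c) For $\delta\ge0$, the probability that $r+\delta$ independent uniform vectors generate $\Z_n^r$ is $\prod_{p\mid n}\prod_{j=\delta+1}^{r+\delta}(1-p^{-j})$.
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Here and below $p$ denotes a prime, and distances between laws are total variation distances. The central result is Theorem \ref{thm:main}. Its consequences for decoding are Theorems \ref{thm:rank}--\ref{thm:equality}.

\section{Performance Analysis of Linear Fountain Codes}\label{sec:analysis}

The future of the decoder is governed by the pair $(V_m,\mu_m)$. We first determine the possible forms of $\mu_m$ and then derive the decoding probabilities.

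\subsection{Equidistribution of the Next Coding Vector}

\begin{thm}\label{thm:main}
Fix $n\ge2$, $r\in\Z$, $C<\infty$ and $\varepsilon>0$. For every code over $\Z_n$, with probability $1-o(1)$, either $|V_{k-r}|>C$, or $\mu_{k-r}$ is within distance $\varepsilon$ of the uniform law on a subgroup of $V_{k-r}$.
\end{thm}

We reduce the theorem to an exact statement about a limit object. A \emph{state} is a finite $\Z_n$-module $V$ with a probability law $\mu$ on it, taken up to isomorphism. To \emph{reduce} a state, draw $g\sim\mu$ and pass to $V/\langle g\rangle$ with the image of $\mu$. A \emph{ladder} modulo $n$ is a sequence $(\Lambda_j)_{j\in\Z}$ of probability laws on states with two properties: reduction carries $\Lambda_j$ to $\Lambda_{j-1}$, and
\begin{equation}\label{eq:ladder}
\lim_{c\to\infty}\ \sup_{j\ge0}\ \Lambda_j(\rk V\le j-c)=0 .
\end{equation}
Shifting the index of a ladder gives a ladder.

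\begin{lem}\label{lem:ladder}
In every ladder and for every $j$, $\Lambda_j$-almost surely, $\mu$ is uniform on a subgroup of $V$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}, assuming Lemma \ref{lem:ladder}]
Suppose that along some sequence of codes both alternatives fail with probability at least $\gamma>0$. The states with a given module form a compact space, namely a simplex modulo a finite group. There are finitely many modules of each size. Along a subsequence, therefore, the law of $(V_{k-j},\mu_{k-j})$ converges vaguely to a sub-probability law $\Lambda_j$ for every $j$.

Reduction is continuous in $\mu$ and changes $|V|$ by a factor of at most $n$. Its transition operator therefore preserves continuous functions of compact support, and reduction carries $\Lambda_j$ to $\Lambda_{j-1}$. This also holds for block codes, because $\mu_{m+1}$ is then within $1/(\ell-m)$ of the image of $\mu_m$. In particular, all the $\Lambda_j$ have the same mass.

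The states with $|V|\le C$ whose law is at distance at least $\varepsilon$ from every uniform law on a subgroup form a compact set. This set has $\Lambda_r$-mass at least $\gamma$. By Lemma \ref{lem:basic}(b), $\rk V\ge j$ under $\Lambda_j$. Normalizing gives a ladder that contradicts Lemma \ref{lem:ladder}.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:ladder}}

For a state $(V,\mu)$ and $w\in V^*$, put
\[
\alpha(w)=\mu\{g:g\cdot w=0\},\qquad
\hat\mu(w)=\sum_g\mu(g)\,\omega^{g\cdot w},\qquad \omega=e^{2\pi i/n}.
\]
We probe the ladder with a receiver that gets a few corrupted packets and does not know which ones they are.

\emph{The experiment.} Fix nonzero \emph{offsets} $a_1,\ldots,a_N\in\Z_n$, and let $t$ be large. Draw $(V,\mu)\sim\Lambda_{2t}$. Given the state, draw independently a uniform $x\in V^*$, vectors $g_1,\ldots,g_t,h_1,h_2,\ldots$ with law $\mu$, and an error vector $\mathbf e\in\Z_n^t$. The error vector is a sum of $N$ independent terms. The $b$th term places $\pm a_b$, with a uniform sign, at a uniform position.

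The receiver sees $\mathbf z=Gx+\mathbf e$, where $Gx=(g_i\cdot x)_{i\le t}$. It then sees the \emph{clean packets} $(h_s,y_s)$, where $y_s=h_s\cdot x$. Let $\F_0$ be generated by the state, $G$ and $\mathbf z$, and let $\F_s$ also include the first $s$ clean packets. Given $\F_0$, the clean packets are exchangeable.

For a finite set $S$ of clean packets, define
\begin{equation}\label{eq:W}
W(S)=\E_{\mathbf e'}\,\#\{x'\in V^*:\ Gx'+\mathbf e'=\mathbf z,\ h_s\cdot x'=y_s\text{ for all }s\in S\},
\end{equation}
where the expectation is only over an independent copy $\mathbf e'$ of $\mathbf e$. Put $W_s=W(\{1,\ldots,s\})$. By Bayes' rule, $W_s$ is the normalizing constant of the posterior law of $(x,\mathbf e)$ given $\F_s$. A \emph{replica at time $s$} is a conditionally independent sample from this posterior. Let $\pi_s$ be the law of $y_s$ given $\F_{s-1}$ and $h_s$. Then
\[
\pi_s(y_s)=W_s/W_{s-1}.
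\]
The surprise $J_s=-\ln\pi_s(y_s)$ satisfies $\Pr(J_s>u)\le ne^{-u}$.

We record two facts. Let $K\le V^*$ be the common kernel of $g_1,\ldots,g_t,h_1,\ldots,h_t$. Its size has the law of $|V|$ under $\Lambda_0$, and $W_t\le|K|$. Given the state and the vectors, the symbols observed up to time $t+r$ have probability $W_{t+r}/|V|$. Hence $\Pr(W_{t+r}\le u\mid V)\le un^{2t+r}/|V|$. Together with \eqref{eq:ladder}, this gives the first fact:
\begin{equation}\label{eq:tight}
\text{for each fixed $r\ge0$, the variables $\ln W_{t+r}$ are tight as $t\to\infty$.}
\end{equation}

For the second, let $\phi(w)\in[0,1]$ depend only on the law of $g\cdot w$, and let $x'$ be a replica at time $t$. Then
\begin{equation}\label{eq:transfer}
\liminf_{t\to\infty}\E\,\phi(x'-x)\ \ge\ 4^{-N}\,\E_{\Lambda_{2N}}\Bigl[\frac1{|V|}\sum_{w\in V^*}\phi(w)\prod_{b=1}^N\mu\{g:g\cdot w=a_b\}^2\Bigr].
\end{equation}
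To see this, note that $\E\phi(x'-x)$ is the expectation of $W_t^{-1}\sum_w\phi(w)$. The sum is over those $w$ that satisfy $Gw=\mathbf e-\mathbf e'$ and vanish at $h_1,\ldots,h_t$, with $\mathbf e'$ as in \eqref{eq:W}. With probability $4^{-N}-o(1)$, the $2N$ error positions are distinct, all signs in $\mathbf e$ are $+$, and all signs in $\mathbf e'$ are $-$. On this event, let $K'$ be the common kernel of the $2t-2N$ vectors outside these positions. It is the dual of a state with law $\Lambda_{2N}$, and $W_t\le|K'|$. Averaging over the $2N$ omitted vectors gives \eqref{eq:transfer}.

The next lemma is the key step. It says that if the receiver keeps hesitating among $d$ symbols far into the future, then each packet already carries $\ln d$ nats at time $t$. For $2\le d\le n$, define
\begin{equation}\label{eq:spread}
u_s=\frac1{\pi_s(y_s)}\sum_{\substack{P\subseteq\Z_n,\ |P|=d\\ y_s\in P}}\ \min_{y\in P}\pi_s(y).
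\end{equation}
Then $0\le u_s\le2^n$ and $\E[u_s\mid\F_{s-1},h_s]=d\sum_{|P|=d}\min_{y\in P}\pi_s(y)$.

\begin{lem}\label{lem:entropy}
Let $b_s\in[0,1]$ be random variables, possibly on a larger probability space, with $\E[b_s\mid\F_{s-1}]\le\E[u_s\mid\F_{s-1}]$. Suppose that for every $L$,
\begin{equation}\label{eq:diverge}
\lim_{T\to\infty}\limsup_{t\to\infty}\ \Pr\Bigl(\sum_{s=t+1}^{t+T}b_s\le L\Bigr)=0 .
\end{equation}
Then for every fixed $r\ge0$,
\[
\limsup_{T\to\infty}\ \limsup_{t\to\infty}\ \sup_Z\ \E[(\ln d-J_{t+r+1})Z]\le0 .
\]
The supremum is over $\F_{t+T}$-measurable $Z\in[0,1]$ that are symmetric in the first $t+T$ clean packets.
\end{lem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

We use this lemma twice, first with $d=2$ and then with $d=n$.

\begin{lem}\label{lem:gap}
There is $c_0\in(0,1)$, depending only on $n$, with the following property. In every ladder and for every $j$, $\Lambda_j$-almost surely, each $w\in V^*$ has $\alpha(w)=1$ or $\alpha(w)\le1-c_0$.
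\end{lem}
\begin{IEEEproof}
Run the experiment with a single offset $a\ne0$, and take $d=2$. Put $b_s=1-\pi_s(y_s)$. If $y_s$ is a most likely symbol, then $u_s=b_s/\pi_s(y_s)$, and otherwise $u_s\ge1$. Hence $b_s\le u_s$.

\emph{Step 1: condition \eqref{eq:diverge} holds.} In \eqref{eq:W}, the positions of $\mathbf e$ and $\mathbf e'$ coincide with probability $1/t$, and the count is then at most $|K|$. Suppose instead that the positions are $i\ne i'$. Let $K'$ be defined as $K$ with $g_i$ and $g_{i'}$ omitted, so that $|K'|\le n^2|K|$. A solution counted in $W_{t+T}$ has $w=x'-x\in K'$ and $g_i\cdot w\neq0$, and $w$ vanishes at $T$ further vectors. For a given $w\in K'$, this has probability $(1-\alpha(w))\alpha(w)^T\le1/T$. Therefore
\[
\E\bigl[W_{t+T}/|K|\bigr]\le\frac1t+\frac{n^2}T .
\]
By \eqref{eq:tight}, for every $r$ and $\gamma>0$ there is thus $T>r$ with $\limsup_t\Pr(W_{t+T}>W_{t+r}/2)\le\gamma$. On any interval in which $W$ halves, the $b_s$ sum to at least $1/2$, since $\prod(1-b_s)\ge1-\sum b_s$. Using more than $2L$ consecutive intervals proves \eqref{eq:diverge}.

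\emph{Step 2: the next symbol is unpredictable.} Let $H_s=\E[J_{s+1}\mid\F_s]$, the mean entropy of $\pi_{s+1}$. It depends only on the state and the posterior, so it is symmetric in the first $s$ clean packets. It is a supermartingale, because conditioning reduces entropy and the packets are exchangeable. Hence $Z_s=(1-2H_s)_+$ is a nonnegative submartingale, and
\[
\E(Z_{t+T}-Z_{t+r})^2\le\E Z_{t+T}^2-\E Z_{t+r}^2\qquad(T\ge r).
\]
Take any subsequence of $t$ along which $\beta_r=\lim_t\E Z_{t+r}^2$ exists for all $r$. The $\beta_r$ increase to a limit $\beta$. Since $H_s<1/2$ wherever $Z_s>0$,
\begin{align*}
(\ln2-\tfrac12)\,\E Z_{t+r}^2&\le\E[(\ln2-J_{t+r+1})Z_{t+r}]\\
&\le\E[(\ln2-J_{t+r+1})Z_{t+T}]+C_n\bigl(\E Z_{t+T}^2-\E Z_{t+r}^2\bigr)^{1/2},
\end{align*}
where $C_n$ bounds the $L^2$ norm of $\ln 2-J_s$. Lemma \ref{lem:entropy} gives $(\ln2-\frac12)\beta_r\le C_n(\beta-\beta_r)^{1/2}$. Letting $r\to\infty$ gives $\beta=0$. Consequently $\Pr(H_{t+r}\ge1/3)\to1$ for each fixed $r$.

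\emph{Step 3: conclusion.} A law $\pi$ on $\Z_n$ whose collision probability $\sum_y\pi(y)^2$ is close to $1$ has entropy close to $0$. So there is $c_0\in(0,1)$ such that $H_s\ge1/3$ implies
\[
\E[W_{s+1}/W_s\mid\F_s]=\E\Bigl[\sum_y\pi_{s+1}(y)^2\Bigm|\F_s\Bigr]\le1-c_0 .
\]
For a replica $x'$ at time $t$ and fixed $T$, we obtain
\[
\E\,\alpha(x'-x)^T=\E[W_{t+T}/W_t]\le(1-c_0)^T+o(1).
\]
Apply \eqref{eq:transfer} with $\phi=\alpha^T$, divide by $(1-c_0)^T$, and let $T\to\infty$. It follows that, $\Lambda_2$-almost surely, $\alpha(w)\le1-c_0$ whenever $g\cdot w=a$ has positive probability. The offset $a\ne0$ was arbitrary, and the ladder can be shifted.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:ladder}]
Replace $V$ by the subgroup generated by the support of $\mu$. This operation commutes with reduction, and reduction preserves the index of the subgroup. The index therefore has the same law at every level. By Lemma \ref{lem:basic}(b) we again have a ladder. So we may assume that the support of $\mu$ generates $V$, and we must show that $\hat\mu(w)=0$ for all $w\ne0$.

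We use induction on $n$. For a proper divisor $n'>1$ of $n$, passing to $V/n'V$ gives a ladder modulo $n'$. By induction the image of $\mu$ in $V/n'V$ is uniform. This settles every $w$ of order less than $n$.

If $w$ has order $n$, then for each $p\mid n$ the variable $g\cdot w$ takes, with positive probability, a value $a_p$ not divisible by $p$. Fix one of the finitely many choices of $(a_p)_{p\mid n}$. Run the experiment with $R=\lceil8n^2/c_0\rceil$ offsets equal to $a_p$ for each $p$. By \eqref{eq:transfer} and shifting, it suffices to prove that a replica at time $t$ satisfies
\begin{equation}\label{eq:goal}
\E|\hat\mu(x'-x)|^2\to0 .
\end{equation}

\emph{Step 1: splitting the experiment.} Write $x$ and $\mathbf e$ as sums over $N$ single-offset experiments, called \emph{copies}. The copies share the state and all the vectors, and have independent sources and errors. Let $\tilde\F_s$ contain the observations of all copies up to time $s$. Given $\tilde\F_{s-1}$, the sources of the copies are independent. So the law $\tilde\pi_s$ of $y_s$ given $\tilde\F_{s-1}$ and $h_s$ is the convolution of the predictive laws of the copies. Put
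\[
b_s=\E\bigl[\min_y\tilde\pi_s(y)\bigm|\tilde\F_{s-1}\bigr].
\]
We have $\pi_s=\E[\tilde\pi_s\mid\F_{s-1},h_s]$, and the minimum is concave. Hence $\E[b_s\mid\F_{s-1}]\le\E[u_s\mid\F_{s-1}]$ for $d=n$.

\emph{Step 2: each copy is uncertain modulo its prime.} Fix $r\ge1$, let $s=t+r$, and consider one of the $R$ copies belonging to $p$. Draw a replica of this copy at time $s-1$. Its error position equals the true one with conditional probability at most $|K|/(tW_{s-1})$, where $W$ refers to the copy. This tends to $0$ in probability by \eqref{eq:tight}.

When the positions differ, the difference $w$ between the replica and the source of the copy is nonzero modulo $p$. It also vanishes at all but two of the first $2t$ vectors. Omitting any given two vectors yields a state with law $\Lambda_2$, so every almost sure property of $\Lambda_2$ applies to $w$. Thus $\mu\{h:h\cdot w\equiv0\bmod p\}$ is at most $1-c_0$ if $n=p$, by Lemma \ref{lem:gap}. It equals $1/p$ if $n\ne p$, by induction.

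Let $\theta(h)$ be the collision probability modulo $p$ of the copy's predictive law when $h_s=h$. Call the copy \emph{active} at $h$ if $\theta(h)\le1-c_0/4$. The mean of $\theta(h)$ over $h\sim\mu$ is the conditional probability that $h\cdot w\equiv0\bmod p$. With probability tending to $1$, the following therefore holds for all copies.
\begin{itemize}
\item If $n=p$, the mean of $1-\theta$ is at least $c_0/2$. So each copy is active on a set of $h$ of measure at least $c_0/4$. Hence at least $c_0R/8\ge n^2$ copies are active on a set of measure at least $c_0/8$.
\item If $n\ne p$, the mean of $\theta$ is $1/p+o(1)$, while $\theta\ge1/p$ always. So all copies are active on a set of measure $1-o(1)$.
\end{itemize}
In both cases, on a set of $h$ of measure at least $c_0/8$, every prime $p\mid n$ has at least $n^2$ active copies.

\emph{Step 3: the sum can take every value.} For an active copy, each residue class modulo $p$ has probability at most $1-c_0/8$. So two symbols that are incongruent modulo $p$ each have probability at least $c_1=c_0/(8n)$. Among $n^2$ active copies, some $n$ have the same difference $d_p$ between these two symbols. Sums of one such symbol from each of these copies cover a coset of $\langle d_p\rangle$. Since $p\nmid d_p$ for every $p\mid n$, the $d_p$ generate $\Z_n$.

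The convolution over these at most $n^2$ copies therefore gives every symbol probability at least $c_1^{n^2}$. Convolving with the other copies preserves this bound. Hence $b_{t+r}\ge c_0c_1^{n^2}/8$ with probability tending to $1$, for every fixed $r\geq1$. This proves \eqref{eq:diverge}.

\emph{Step 4: conclusion.} Apply Lemma \ref{lem:entropy} with $d=n$, $r=1$ and $Z=1$. The mean entropy of $\pi_{t+2}$ tends to $\ln n$, so $\pi_{t+2}$ tends to the uniform law in probability. By the tower property,
\[
\E\bigl[\omega^{y_{t+2}-y_{t+1}}\bigm|\F_t,h_{t+1},h_{t+2}\bigr]\to0\quad\text{in }L^2 .
\]
The squared $L^2$ norm of the left side is $\E\,\omega^{(h_{t+2}-h_{t+1})\cdot(x'-x)}=\E|\hat\mu(x'-x)|^2$. This is \eqref{eq:goal}.
\end{IEEEproof}

\subsection{The Rank Deficiency over a Prime Field}

We use Theorem \ref{thm:main} in the following form. Fix $r$ and $C$, and let $\varepsilon\to0$ slowly. Outside an event of probability $o(1)$, if $|V_{k-r}|\le C$, there is a subgroup $U\le V_{k-r}$, determined by the first $k-r$ vectors, such that
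\begin{equation}\label{eq:use}
\begin{gathered}
\text{the images of any fixed number of further coding vectors are,}\\
\text{up to distance $o(1)$, independent and uniform on $U$.}
\end{gathered}
\end{equation}
For block codes this also uses the fact that a bounded sample without replacement is within $O(1/(\ell-k))$ of one with replacement.

Let $n=p$. For the dense code, the rank deficiency $\dim V_{k+\delta}$ converges to a Markov chain $(Y_\delta)_{\delta\in\Z}$. From a value $c$, the chain stays put with probability $p^{-c}$ and otherwise moves to $c-1$. Its marginals are the classical ones \cite{FG}:
\[
\Pr(Y_\delta=c)=p^{-c(c+\delta)}\,\frac{\Pi_p(c)\,\Pi_p(c+\delta)}{\Pi_p(0)},\qquad c\ge\max\{0,-\delta\}.
\]

\begin{thm}\label{thm:rank}
Fix a prime $p$ and an integer $D\ge1$. For every code over $\Z_p$ there is a random pair $(a,b)$, independent of $Y$, with $a\in\{0,1,\ldots,\infty\}$, $b\in\Z$ and $a+b\ge0$, such that the laws of
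\[
\bigl(\min\{D,\dim V_{k+\delta}\}\bigr)_{|\delta|\le D}
\quad\text{and}\quad
\bigl(\min\{D,\,a+Y_{\delta-b}\}\bigr)_{|\delta|\le D}
\]
are at distance $o(1)$.
\end{thm}
\begin{IEEEproof}
Fix $r>D$ and condition on the first $k-r$ vectors. If $\dim V_{k-r}>r+2D$, all the deficiencies in question exceed $D$, and we take $(a,b)=(\infty,0)$. We do the same on the exceptional event. Otherwise take $U$ from \eqref{eq:use}, and put
\[
a=\dim V_{k-r}-\dim U,\qquad b=\dim U-r .
\]
Then $a+b\ge0$ and $b\le2D$. Up to distance $o(1)$, the process $\dim V_{k+\delta}-a$ is the deficiency of $r+\delta$ uniform vectors in dimension $r+b$. This process has the same transitions as $Y_{\delta-b}$.

As $r\to\infty$, the two laws at $\delta=-D$ approach each other uniformly in $b$. For bounded $b$ this is the definition of $Y$. For very negative $b$, both put mass $1-O(p^{b+D})$ at $0$. Letting $r\to\infty$ slowly completes the proof.
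\end{IEEEproof}

Thus the pre-code and the degree distribution affect this window only through the law of two numbers. A finite $a$ counts the directions that new packets almost never test, and $b$ is a delay.

\subsection{Upper Bound on the Decoding Success Probability over $\Z_n$}

A uniform element of a finite abelian group has independent components at different primes. Theorem \ref{thm:main} therefore prevents a code from coordinating its last steps modulo different primes.

\begin{thm}\label{thm:upper}
Fix $n\ge2$ and $\delta\ge0$. Every code over $\Z_n$ satisfies
\[
\Pr(A_{k+\delta}^k)\le\prod_{p\mid n}\Pi_p(\delta)+o(1),
\]
and the dense code attains this bound.
\end{thm}
\begin{IEEEproof}
Fix $r\geq1$. Success requires $|V_{k-r}|\le n^{r+\delta}$, so we may apply \eqref{eq:use}. If $U\ne V_{k-r}$, the conditional success probability is $o(1)$. If $U=V_{k-r}$, map it onto $\Z_n^r$ by Lemma \ref{lem:basic}(b). The images of the next $r+\delta$ vectors are almost independent and uniform, and success requires them to generate $\Z_n^r$. Lemma \ref{lem:basic}(c) gives
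\[
\Pr(A_{k+\delta}^k)\le\prod_{p\mid n}\prod_{j=\delta+1}^{r+\delta}(1-p^{-j})+o(1).
\]
Now let $r\to\infty$. The claim about the dense code is Lemma \ref{lem:basic}(c) with $r=k$.
\end{IEEEproof}

For fountain codes and prime powers $n$, this bound already follows from \cite{Kovacevic}. The new case is that of several primes. We next show that one number for each prime can determine the whole law of the cokernel.

\begin{thm}\label{thm:equality}
Consider a sequence of codes over $\Z_n$. Suppose that, for each $p\mid n$, the first $k$ coding vectors are linearly independent modulo $p$ with probability tending to $\Pi_p(0)$. Then for every fixed $\delta\in\Z$, the law of the isomorphism type of $V_{k+\delta}$ is within $o(1)$ of its law for the dense code.
\end{thm}
\begin{IEEEproof}
Fix $r>|\delta|$ and write $V=V_{k-r}$. Apply \eqref{eq:use} to the code reduced modulo $p$. Let $B_p$ be the event that $V/pV$ has dimension $r$ and that \eqref{eq:use} holds with the subgroup $V/pV$ itself. The probability of independence modulo $p$ is then
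\[
\Pr(B_p)\prod_{j=1}^r(1-p^{-j})+o(1).
\]
By hypothesis, $\Pr(B_p)\to\Pi_p(r)\ge1-p^{-r}$.

On $\bigcap_pB_p$, the module $V$ is generated by $r$ elements and has $\rk V\ge r$. Hence $V\cong\Z_n^r$. The subgroup $U$ given by \eqref{eq:use} modulo $n$ maps onto every $V/pV$, so $U=V$. The law of $V_{k+\delta}$ is therefore within $\sum_{p\mid n}p^{-r}+o(1)$ of the law of the quotient of $\Z_n^r$ by $r+\delta$ uniform vectors. The dense code satisfies the hypothesis, so the same holds for it. Let $r\to\infty$.
\end{IEEEproof}

The common limit is the Cohen--Lenstra law reduced modulo $n$ \cite{FW,Wood}. The hypothesis of Theorem \ref{thm:equality} concerns each prime separately, while the conclusion covers higher prime powers and all the primes of $n$ jointly.

\subsection{A Special Case: Integer Coding Vectors}

Let $\zeta$ be the Riemann zeta function, with $\zeta(1)^{-1}=0$.

\begin{cor}\label{cor:zeta}
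Fix $\delta\ge0$. Let $g_1,\ldots,g_{k+\delta}$ be i.i.d.\ with law $\mu$ on $\Z^k$. Then
\[
\lim_{k\to\infty}\ \sup_\mu\ \Pr\bigl(g_1,\ldots,g_{k+\delta}\text{ generate }\Z^k\bigr)=\prod_{j>\delta}\zeta(j)^{-1}.
\]
\end{cor}
\begin{IEEEproof}
Vectors that generate $\Z^k$ also generate $\Z_n^k$. Apply Theorem \ref{thm:upper} with $n$ the product of the first $M$ primes, and then let $M\to\infty$. The Euler product gives the upper bound, which settles $\delta=0$. For $\delta\ge1$, take $\mu$ uniform on a large box. As the box grows, the probability tends to $\prod_{j=\delta+1}^{k+\delta}\zeta(j)^{-1}$ \cite{MRW}.
\end{IEEEproof}

\begin{cor}\label{cor:det}
Fix $B\ge1$.

(a) If a $k\times k$ integer matrix has i.i.d.\ rows, then $\Pr(0<|\det|\le B)\to0$ as $k\to\infty$, uniformly over the law of the rows.

(b) In any $\ell\times k$ integer matrix, the fraction of $k\times k$ minors with $0<|\det|\le B$ tends to $0$ as $\min\{k,\ell-k\}\to\infty$, uniformly over matrices.
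\end{cor}
\begin{IEEEproof}
Let $n$ be the product of the primes in $(B,M]$. A determinant with $0<|\det|\le B$ is a unit modulo $n$. Apply Theorem \ref{thm:upper} with $\delta=0$, to a fountain code in (a) and to a block code in (b). The upper limit is at most $\prod_{B<p\le M}(1-1/p)$, which tends to $0$ as $M\to\infty$.
\end{IEEEproof}

\section{Numerical Results and Examples}\label{sec:examples}

\subsection{Values of the Derived Bounds}

Table \ref{tab:values} evaluates the formulas of Theorem \ref{thm:upper} and Corollary \ref{cor:zeta}. Using one prime at a time, the best upper bound for each of the last three rows would be the first row.

\begin{table}[h]
\caption{Optimal limiting success probability of linear fountain codes}\label{tab:values}
\centering
\begin{tabular}{cccc}
\hline
Coefficients & $\delta=0$ & $\delta=1$ & $\delta=2$\\
\hline
$\Z_2$ & 0.2888 & 0.5776 & 0.7701\\
$\Z_3$ & 0.5601 & 0.8402 & 0.9452\\
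$\Z_6$ & 0.1618 & 0.4853 & 0.7279\\
$\Z_{30}$ & 0.1230 & 0.4612 & 0.7206\\
$\Z$ & 0 & 0.4358 & 0.7168\\
\hline
\end{tabular}
\end{table}

\subsection{The Role of $k$ and of the Block Length}

For $k=2$, let the coding vector be uniform on $(1,0)$, $(0,1)$ and $(1,1)$. Two packets succeed with probability $2/3$ over every $\Z_n$ and over $\Z$, because the failures at all primes coincide. The condition $\ell-k\to\infty$ is also needed: the $k$ unit vectors together with their sum form a matrix all of whose maximal minors are $\pm1$.

\subsection{The Alternatives in Theorem \ref{thm:main}}

Split the source into two halves, and let each packet be a dense combination of one half chosen at random. After $k$ packets, one half typically lacks about $\sqrt k$ equations, so the list is unbounded. Next, take a dense code that ignores its first source symbol. Its list is bounded in probability, and $\mu_k$ is uniform on a proper subgroup.

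\subsection{Extension Fields}

Over the field with four elements, take a uniform binary vector and multiply it by a uniform nonzero scalar. The ranks are those of the dense binary code. When the deficiency is one, the image of the next vector is $0$ with probability $1/2$ and takes each nonzero value with probability $1/6$. This law is not uniform on a subgroup, so Theorem \ref{thm:main} does not carry over to extension fields as stated.

\section{Conclusion}\label{sec:conclusion}

For a long linear fountain code over $\Z_n$ near zero overhead, a bounded ML list forces the next coding vectors to be almost uniform on a subgroup of the cokernel. This identifies the bounded rank deficiency of every such code over a prime field, up to two shifts. It also gives the optimal limiting success probability over $\Z_n$ and over $\Z$.

Three questions remain open. One is the rate of convergence in Theorem \ref{thm:main}. Another is its correct form over extension fields, where subfields must enter. The third is to decide, from the pre-code and the degree distribution, when the list is bounded.

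\section*{Appendix A: Proof of Lemma \ref{lem:basic}}

(a) The consistent sources form a coset of $\{w:g_i\cdot w=0,\ i\le m\}=V_m^*$.

(b) Let $V$ map onto $\Z_n^r$ with $r=\rk V$. By the Euclidean algorithm, an automorphism of $\Z_n^r$ moves the image of $g$ onto the first coordinate axis. Dropping that coordinate maps $V/\langle g\rangle$ onto $\Z_n^{r-1}$. If $U$ has index $I$, then $U$ and at most $\log_2I$ further elements generate $V$. So $U$ maps onto the quotient of $V$ by those elements, and the first claim applies.

(c) Vectors generate $\Z_n^r$ if and only if they span modulo every $p\mid n$. For uniform vectors, the reductions modulo different primes are independent and uniform. The $r$ columns of a uniform $(r+\delta)\times r$ matrix over $\Z_p$ are independent with probability $\prod_{i=0}^{r-1}(1-p^{i-r-\delta})$.

\section*{Appendix B: Proof of Lemma \ref{lem:entropy}}

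Put $m=t+r$, and assume $t\ge T>r$. For $0<\kappa<1$, define a bounded substitute for the logarithm,
\[
\psi(v)=\ln\frac{v+\kappa}{v+1/\kappa},\qquad v\ge0 .
\]
It is increasing and concave, with $0\le v\psi'(v)\le1$ and $|\psi|\le M:=2\ln(1/\kappa)$. Put
\[
\Psi=\psi(dW_{m+1}),\qquad \Delta=\Psi-\psi(W_m).
\]
Since $W_{m+1}\le W_m$, we have $\Delta\le\ln d$.

Let $\G_s$ consist of the events of $\F_{t+T+1}$ that are invariant under permutations of the first $s$ clean packets. These $\sigma$-fields decrease with $s$. By exchangeability, conditioning on $\G_s$ is averaging over those permutations. For $m+2\le s\le t+T+1$, define
\[
\Delta_s=\E[\Delta\mid\G_{s-1}],\qquad \eta_s=(\Delta_s)_+\,u_s,\qquad Q_s=\E[(\Delta_s)_+^2u_s].
\]
The variable $\Delta_s$ is $\F_{s-1}$-measurable. Both $u_s$ and $\eta_s$ are $\G_{s-1}$-measurable, and hence $Q_s=\E[\eta_s\Delta]$. All sums and minima over $s$ below are over this range.

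\emph{Step 1: concavity.} Let $W^y$ be $W(\{1,\ldots,m,s\})$ computed with the symbol $y_s$ replaced by $y$. Then $\sum_yW^y=W_m$. By \eqref{eq:spread},
\begin{align*}
\E[u_s\psi(dW^{y_s})\mid\F_{s-1},h_s]
&=\sum_{|P|=d}\Bigl(\min_{y\in P}\pi_s(y)\Bigr)\sum_{y\in P}\psi(dW^y)\\
&\le\E[u_s\mid\F_{s-1},h_s]\ \psi(W_m),
\end{align*}
because $\psi$ is concave and increasing. Multiplying by $(\Delta_s)_+$ and taking expectations gives $\E[\eta_s\psi(dW^{y_s})]\le\E[\eta_s\psi(W_m)]$.

Let $\eta_s^{(i)}$ be $\eta_s$ with packets $i$ and $s$ exchanged. Exchanging packets $m+1$ and $s$ turns $\psi(dW^{y_s})$ into $\Psi$. Therefore
\begin{equation}\label{eq:swap}
Q_s\le\E\bigl[(\eta_s-\eta_s^{(m+1)})\Psi\bigr].
\end{equation}

\emph{Step 2: orthogonality.} Put
\[
\xi_s=\eta_s-\E[\eta_s\mid\G_s]=\eta_s-\frac1s\sum_{i=1}^s\eta_s^{(i)} .
\]
The variable $\Psi$ is symmetric in the first $m+1$ clean packets and does not depend on later ones. So $\E[\eta_s^{(i)}\Psi]$ equals $\E[\eta_s^{(m+1)}\Psi]$ for $i\le m+1$, and equals $\E[\eta_s\Psi]$ for $i>m+1$. Since $s\le2(m+1)$, inequality \eqref{eq:swap} gives
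\[
\E[\xi_s\Psi]=\frac{m+1}s\,\E\bigl[(\eta_s-\eta_s^{(m+1)})\Psi\bigr]\ge\frac{Q_s}2 .
\]
The $\xi_s$ are reverse martingale differences, so they are orthogonal. Also $\E\xi_s^2\le\E\eta_s^2\le2^nQ_s$. The Cauchy--Schwarz inequality gives $\sum_sQ_s\le2M(2^n\sum_sQ_s)^{1/2}$. With the hypothesis on $b_s$, we conclude that
\begin{equation}\label{eq:bessel}
\E\sum_s(\Delta_s)_+^2\,b_s\le\sum_sQ_s\le2^{n+2}M^2 .
\end{equation}
This bound does not depend on $t$ or $T$.

\emph{Step 3: optional stopping.} Read in order of decreasing $s$, the sequence $\Delta_s$ is a martingale bounded above by $\ln d$. It starts at $\Delta^*=\E[\Delta\mid\G_{t+T}]$. Fix $\gamma>0$, and stop it when it first falls below $\gamma$. If $\Delta^*\ge2\gamma$, optional stopping shows that it stays at least $\gamma$ throughout with conditional probability at least $\gamma/\ln d$. By \eqref{eq:bessel} and Markov's inequality,
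\[
\frac{\gamma}{\ln d}\Pr(\Delta^*\ge2\gamma)\le\Pr\bigl(\min_s\Delta_s\ge\gamma\bigr)\le\Pr\Bigl(\sum_sb_s\le L\Bigr)+\frac{2^{n+2}M^2}{\gamma^2L}.
\]
The sum here omits only $r+1$ terms of the sum in \eqref{eq:diverge}, each at most $1$. Let $t\to\infty$, $T\to\infty$, $L\to\infty$ and $\gamma\to0$, in this order. This gives $\lim_T\limsup_t\E(\Delta^*)_+=0$. Every admissible $Z$ is $\G_{t+T}$-measurable, so $\E[\Delta Z]\le\E(\Delta^*)_+$. Hence, for each $\kappa$,
\begin{equation}\label{eq:almost}
\limsup_{T\to\infty}\ \limsup_{t\to\infty}\ \sup_Z\E[\Delta Z]\le0 .
\end{equation}

\emph{Step 4: removing the truncation.} As $\kappa\to0$, we have $\psi(v)-\psi(v')\to\ln(v/v')$ uniformly on compact subsets of $(0,\infty)^2$. Moreover,
\[
|\Delta|\le\bigl|\ln(dW_{m+1}/W_m)\bigr|=|\ln d-J_{m+1}| ,
\]
and the right side is uniformly integrable. By \eqref{eq:tight},
\[
\lim_{\kappa\to0}\ \limsup_{t\to\infty}\ \E\bigl|\Delta-(\ln d-J_{m+1})\bigr|=0 .
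\]
This error does not depend on $T$ or $Z$. Together with \eqref{eq:almost}, it proves the lemma.

\end{document}
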